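\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\inv}{\mathrm{inv}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Updating the Bergsma Dassios sign-covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sign covariance $t^*$ of \cite{BD} gives a consistent test of independence. \cite{HH} computed it in $O(n^2)$, and without ties it can be computed in $O(n\log n)$. We ask what it costs to keep $t^*$ up to date as observations are added and removed. We show that an exact update takes $O(\sqrt n)$ amortized time, with arbitrary ties. Without ties, an update to the accuracy needed for testing takes only polylogarithmic time. We also explain the gap: every rank U-statistic either is a polynomial in Kendall's $\tau$, or has running values that are at least as hard to compute exactly as the number of triangles in a sparse graph.
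\end{abstract}

\section{Introduction}
Rank tests of independence are usually described for a fixed sample $z_i=(x_i,y_i)$, $i=1,\ldots,n$. Kendall's $\tau$ and Spearman's $\rho$ detect monotone association, while the tests of \cite{Hoeffding} and \cite{BD} detect general dependence. The last of these uses
\begin{equation}
t^*=\frac{(n-4)!}{n!}\sum_{i,j,k,l\ \mathrm{distinct}}a(x_i,x_j,x_k,x_l)\,a(y_i,y_j,y_k,y_l),
\end{equation}
where
\[
a(u_1,u_2,u_3,u_4)=\sign(|u_1-u_2|+|u_3-u_4|-|u_1-u_3|-|u_2-u_4|).
\]
\cite{WDL} computed $t^*$ in $O(n^2\log n)$, and \cite{HH} reached $O(n^2)$ by tabulating the empirical distribution function. Both allow ties. Without ties $O(n\log n)$ suffices \citep{EL,EZ}.

When dependence is monitored along a stream or in a sliding window, the sample changes by one \emph{update} at a time, that is, by the insertion or deletion of an observation. The algorithms above then have to start again. Kendall's $\tau$ does not. It changes by quadrant counts, and these can be maintained in $O(\log^2n)$ per operation \citep{Chazelle}. Approximate online versions of $\tau$ and $\rho$ have also been studied \citep{Xiao}. We know of no work on updating $t^*$, and prove the following.

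\begin{theorem}\label{exact}
For data with arbitrary ties, $t^*$ can be maintained exactly and deterministically in $O(\sqrt n)$ amortized time per update and $O(n\log n)$ space.
\end{theorem}

\begin{theorem}\label{approx}
Let $0<\varepsilon<1$. For data without ties, a randomized algorithm with amortized update time $O(\varepsilon^{-3}\log^3n)$ maintains a number $\hat t$ such that, at each step, with probability at least $1-n^{-2}$,
\[
|\hat t-t^*|\le\varepsilon\,(|t^*|+1/n).
\]
\end{theorem}

Under independence $nt^*$ has a nondegenerate limit \citep{NWD}, so a test needs accuracy $o(1/n)$. Taking $\varepsilon=1/\log n$ achieves this in polylogarithmic time, and preserves consistency.

Can the exact value be updated that fast, perhaps for a better chosen statistic? The \emph{pattern} of a set of points without ties is the permutation matching its $x$-ranks to its $y$-ranks. A \emph{pattern statistic} of order at most $k$ has the form
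\[
S(Z)=\sum_{C\subseteq Z,\ |C|\le k}h(C),
\]
where $Z$ is the sample and the rational number $h(C)$ depends only on the pattern of $C$. Up to normalization, all the statistics above are of this form. Kendall's $\tau$ corresponds to the number $\inv$ of \emph{inversions}, the pairs that $x$ and $y$ order in opposite ways.

We compare these statistics with triangle counting and with the OuMv problem of \cite{HKNS}. In OuMv an $N\times N$ Boolean matrix $M$ is followed by $N$ pairs of Boolean vectors $(u,v)$, and one must decide whether $u^\top Mv\ne0$ before seeing the next pair.

\begin{theorem}\label{dich}
A pattern statistic that is a polynomial in $n$ and $\inv$ can be updated in $O(\log^2n)$. Let $S$ be any other pattern statistic and let $c>1$. Consider an algorithm that outputs the exact values of $S$ on all initial segments of a sequence of $n$ observations without ties.
\begin{enumerate}
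\item[(a)] If it takes $O(n^c)$ time, even given the whole sequence in advance, then the triangles of any graph with $m$ edges can be counted in $O(m^c)$.
\item[(b)] If it outputs each value before reading the next observation, and takes $O(n^c)$ expected time on independent uniform points of $[0,1]^2$, then OuMv can be solved in $O(N^{2c}\log N)$ with error probability at most $1/3$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) apply to $t^*$, to Spearman's $\rho$, and to every consistent rank U-statistic. Polylogarithmic exact updates for any of them would count triangles in $m^{1+o(1)}$, whereas the algorithm of \cite{AYZ} would take about $m^{4/3}$ even with quadratic matrix multiplication. Lowering the exponent in Theorem \ref{exact}, even just for insertions under the null hypothesis, would give a truly subcubic algorithm for OuMv. We state these facts as reductions and assume no hardness conjecture, since several such conjectures have recently been refuted \citep{AVW}.

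The closest earlier results concern other objects. \cite{BKS} proved a dichotomy for database queries under updates, and \cite{HLS} gave average-case reductions for dynamic subgraph counting. For a fixed permutation, \cite{DKPV} related inversions in query ranges to triangle counting, and \cite{BE} treated longer patterns in ranges.

Throughout, comparisons of observations, arithmetic on $O(\log n)$-bit numbers, and drawing such numbers at random have unit cost.

\section{The algorithms}
\begin{definition}
A quadruple with $x_1\le x_2\le x_3\le x_4$ is \textbf{split by $x$} if $x_2<x_3$. Its $x$-split is then the unordered partition into $\{z_1,z_2\}$ and $\{z_3,z_4\}$. Splitting by $y$ is defined in the same way.
\end{definition}
\begin{definition}
A quadruple split by both coordinates is \textbf{concordant} if its two splits coincide, and \textbf{discordant} otherwise.
\end{definition}

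Let $N_c$ and $N_d$ count the two kinds. Lemma 1 of \cite{WDL} gives
\begin{equation}\label{cd}
t^*=\frac{(n-4)!}{n!}(16N_c-8N_d).
\end{equation}
Every point of the plane has a $3\times3$ table
\[
T_{\alpha\beta}(x,y)=|\{i:\sign(x_i-x)=\alpha,\ \sign(y_i-y)=\beta\}|,\qquad \alpha,\beta\in\{-,0,+\}.
\]
One update changes all these tables, so we cannot store them on the whole grid of ranks. We will need only two kinds of sums, in which $f$ comes from a fixed finite list of polynomials of degree at most three.

A \emph{point sum} is $\sum_{i:\,z_i\in R}f(T(z_i))$, where $R$ is a product of two intervals, possibly open, unbounded or degenerate.

The \emph{upward ray sum} from $(x,y)$ is $\sum_{s>y}f(T(x,s))$, where $s$ runs over the distinct $y$-values of the sample and $f$ involves only the six entries $T_{\alpha0},T_{\alpha+}$. Ray sums in the other three directions are defined by symmetry.

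\subsection{The algorithm without ties}
Here $N_d=\binom n4-N_c$, so it suffices to maintain $N_c$. We do this in a way that remains valid with ties.

Let $z=(x,y)$ be a new observation. In a concordant quadruple containing $z$, the split pairs $z$ with some $z_i$. In each coordinate the other two points lie strictly on one side of this pair. This gives four symmetric cases. The number of quadruples with the other two points above and to the right is
\begin{equation}\label{inc}
\sum_i\binom{T_{++}(\max(x,x_i),\max(y,y_i))}{2}.
\end{equation}
The terms with $x_i>x$, $y_i>y$ form a point sum with $f=\binom{T_{++}}2$. Those with $x_i\le x$, $y_i>y$ form an upward ray sum with $f=(T_{-0}+T_{00})\binom{T_{++}}2$. Those with $x_i>x$, $y_i\le y$ likewise form a rightward ray sum. The sum of the remaining terms is determined by $T(z)$, whose entries are point sums with $f=1$. For a deletion we remove $z$ first, and subtract the same count.

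It remains to evaluate the sums. The structures below are rebuilt in $O(n\log n)$ whenever the number of updates since the last rebuilding reaches half the sample size $n_0$ at that time. Thus $n=\Theta(n_0)$ at all times.

\begin{lemma}\label{point}
Point sums can be evaluated in $O(\sqrt n)$, with $O(\sqrt n)$ amortized update time and $O(n)$ space.
\end{lemma}
\begin{proof}
A $k$-d tree on $m$ points is built in $O(m\log m)$. A search visiting $O(\sqrt m)$ nodes writes the points of any rectangle as a disjoint union of subtrees. Ties are broken by serial number, which preserves rectangles \citep[Chapter 5]{BCKO}.

At each node store the sums, over its points, of all monomials of degree at most three in the entries of $T(z_i)$. If one table is added to all these $T(z_i)$, the binomial theorem gives the new sums in $O(1)$. The addition is recorded at the node and passed to its children when a search next goes through it. Sums are recomputed on the way back up. So in $O(\sqrt m)$ we can either evaluate a point sum or add a table throughout a rectangle. An update at $z$ requires nine such additions, one for each position of $z_i$ relative to $z$. A deleted point stays as a leaf with all its sums set to zero.

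For insertions we use the method of \cite{BS}. Keep trees whose sizes are distinct powers of two. A new point, whose table is found by nine point sums, forms a tree of size one. Two trees of equal size are rebuilt as one, carrying over the current tables. This costs $O(\log^2n)$ amortized. Searching all the trees costs $\sum_{2^j=O(n)}O(2^{j/2})=O(\sqrt n)$.
\end{proof}

\begin{lemma}\label{ray}
Ray sums can be evaluated in $O(\sqrt n)$, with $O(\sqrt n)$ amortized update time and $O(n\log n)$ space.
\end{lemma}
\begin{proof}
We treat upward rays. List the sample by decreasing $y$, and flag the last point of each run of equal $y$-values. For a given $x$, scan the list with a vector $v$ of six counters $T_{\alpha0},T_{\alpha+}$, initially zero. At $z_i$, add one to $T_{\alpha0}$ for $\alpha=\sign(x_i-x)$. If $z_i$ is flagged, then add $f(v)$ to a running total, add each $T_{\alpha0}$ to $T_{\alpha+}$, and reset each $T_{\alpha0}$ to zero. The ray sum is the total after all points with $y_i>y$ have been read.

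Any segment of the list replaces $v$ by $\Phi(v)$ and adds $g(v)$ to the total, where $\Phi$ is affine and $g$ is a polynomial of degree at most three. Call $(\Phi,g)$ its \emph{summary}. It has $O(1)$ coefficients of $O(\log n)$ bits. The summaries of consecutive segments combine in $O(1)$ to $(\Phi_2\circ\Phi_1,\ g_1+g_2\circ\Phi_1)$. The summary of a segment of $m$ points depends on $x$ only through the \emph{position}
\[
|\{i:x_i<x\}|+|\{i:x_i\le x\}|\in\{0,\ldots,2m\},
\]
with $i$ ranging over the segment. Indeed, both counts are nondecreasing in $x$, so their sum determines them.

\emph{Storing the summaries.} Put the list at the leaves of a binary tree in which each child has at least a quarter of its parent's leaves. Let $B=\lceil\sqrt{n_0}\rceil$. A node is \emph{small} if it has at most $B$ leaves, and a maximal small node is a \emph{block}. There are $O(\sqrt n)$ blocks. Each small node stores its points sorted by $x$, and an array of its summaries indexed by position. This takes $O(n\log n)$ space. For a node with $m$ leaves, both are obtained in $O(m)$ by merging those of its children.

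An update changes one leaf and at most one other flag. We recompute the small ancestors of these leaves. Their sizes decrease geometrically, so this costs $O(B)$. Balance is restored by rebuilding the subtree of the highest unbalanced node \citep{Overmars}. For a node with $m$ leaves this costs $O(m\log m)$, changes $O(1+m/B)$ blocks, and happens only after $\Omega(m)$ updates below that node. It therefore adds $O(\log^2n)$ amortized time, and an update changes $O(1)$ blocks, amortized.

\emph{Finding the positions.} We use a coarse version of the cumulative table of \cite{HH}. Keep the sample also sorted by $x$ and cut into strips, initially of $B$ consecutive points. Halve a strip when it reaches $2B$ points. There are always $O(\sqrt n)$ strips. Each point records its block and strip. For each block and strip, store the number of points of the block in earlier strips. The row of a changed block is recomputed in $O(\sqrt n)$. The column of a new strip is obtained in $O(\sqrt n)$ from the preceding column by scanning one strip. The points with $x_i<x$, or with $x_i\le x$, fill some initial strips and part of one more. Hence two columns and two scans give the position of $x$ in every block in $O(\sqrt n)$.

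Finally, the points with $y_i>y$ consist of $O(\sqrt n)$ whole blocks and at most $B$ further points. Combining their summaries gives the ray sum.
\end{proof}

\subsection{The algorithm for data with ties}
We must now maintain $N_d$ as well. Let $U_x$, $U_y$ and $U_{xy}$ count the quadruples not split by $x$, not split by $y$, and split by neither. Then
\begin{equation}\label{nd}
N_d=\binom n4-U_x-U_y+U_{xy}-N_c.
\end{equation}
A quadruple is not split by $x$ exactly when, for some $r$, at most one of its points has $x_i<r$ and at most one has $x_i>r$. This $r$ is unique, being the common middle value. If the sample has $L$, $E$ and $R$ points with $x_i<r$, $x_i=r$ and $x_i>r$, the number of such quadruples is
\[
\binom E4+\binom E3(L+R)+\binom E2LR.
\]
This polynomial is divisible by $E$. Sharing it equally among the $E$ points with $x_i=r$ expresses $U_x$ as a point sum over the whole plane. The same holds for $U_y$.

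A quadruple split by neither coordinate has a unique center $(r,s)$, given by its middle values. The number with center $(r,s)$ is
\[
\sum_K\prod_{\alpha,\beta}\binom{T_{\alpha\beta}(r,s)}{K_{\alpha\beta}},
\]
where $K$ runs over the nonnegative integer tables with total four in which each outer row and each outer column sums to at most one. The terms with $K_{00}\ge1$ are divisible by $T_{00}$. As before, their sum over all centers is a point sum.

If $K_{00}=0$, then the middle row, whose sum is at least two, must be $(1,0,1)$, and so must the middle column. The quadruple is then a \emph{cross}, with one point on each of the four open axis-parallel rays from its center. We keep the number of crosses in a counter. The crosses whose bottom point is a new observation $(x,y)$ number
\[
\sum_{s>y}T_{-0}(x,s)\,T_{+0}(x,s)\,T_{0+}(x,s).
\]
This is an upward ray sum. The other three positions in the cross are symmetric, and deletions are handled as before.

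By (\ref{cd}), (\ref{inc}) and (\ref{nd}), an update of $t^*$ needs $O(1)$ point sums and ray sums. Lemmas \ref{point} and \ref{ray} now prove Theorem \ref{exact}.

\subsection{The approximate algorithm}
The idea is that a small $t^*$ is expensive to estimate, but the estimate stays valid long enough to pay for itself. Assume there are no ties. Let $F$ be the empirical distribution function and put
\[
G(x,y)=F(x,y)-F(x,\infty)F(\infty,y).
\]
For independent uniform indices $i,j$, let $\nu$ be the law of the point that equals $(x_i,y_i)$ with probability $1/3$ and $(x_i,y_j)$ otherwise. Put
\[
w=\frac1n+\int G^2\,d\nu .
\]
All implied constants in this subsection are absolute.

\begin{lemma}\label{w}
We have $t^*=36w-37/n+O(w/\sqrt n)$ and $\sup G^2=O(\sqrt w)$.
\end{lemma}
\begin{proof}
Let $\mu$ spread mass $1/n$ uniformly over the cell of each observation in the $n\times n$ grid of ranks, scaled to $[0,1]^2$. Let $\lambda$ be Lebesgue measure and $\Delta(u,v)=\mu([0,u]\times[0,v])-uv$. The values of $G$ are those of $\Delta$ at grid points. Also, $\Delta$ vanishes on the boundary and is 1-Lipschitz in each variable. Write $\|\Delta\|$ for its $L^2$ norm under $(\mu+2\lambda)/3$. This differs from the $L^2(\nu)$ norm of $G$ by at most $2/n$. Since $w\ge1/n$,
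\begin{equation}\label{norm}
\|\Delta\|^2=w-1/n+O(w/\sqrt n).
\end{equation}
If $H=\sup|\Delta|$, then $|\Delta|\ge H/2$ on a square of side $H/2$. Hence $H^4\le16\int\Delta^2d\lambda=O(w)$, which proves the second claim.

We use the identity of \cite{Yanagimoto}, in the form given in \citet[Section 5.2]{EZ}. For four independent draws from $\mu$, the mean of the score that is $2/3$ on concordant and $-1/3$ on discordant quadruples equals
\[
12\int\Delta^2d\mu+24\int\Delta^2d\lambda=36\|\Delta\|^2.
\]
With probability $1-O(1/n)$ the draws occupy four cells, and their conditional mean score is $t^*$. With probability $6/n+O(n^{-2})$ they occupy three. The mean score is then $2/3$, $-1/3$ or $1/6$, according as the repeated cell is the middle one in neither, one or both coordinates. Averaging over the repeated cell gives $1/2$ for a monotone triple and $0$ for any other. So if $\theta$ is the proportion of monotone triples in the sample,
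\begin{equation}\label{theta}
36\|\Delta\|^2=(1-O(1/n))\,t^*+3\theta/n+O(n^{-2}).
\end{equation}
Three draws from $\mu$ are monotone with probability $\theta+O(1/n)$. Conditioning on the middle point, and writing $\bar u=1-u$, $\bar v=1-v$, this probability is
\[
6\int\big[(uv+\Delta)(\bar u\bar v+\Delta)+(u\bar v-\Delta)(\bar uv-\Delta)\big]d\mu
=12\int u\bar uv\bar v\,d\mu+O(\|\Delta\|).
\]
Integration by parts gives $\int u\bar uv\bar v\,d\mu=1/36+\int(1-2u)(1-2v)\Delta\,d\lambda$. Thus $\theta=1/3+O(\sqrt w)$, and the first claim follows from (\ref{norm}) and (\ref{theta}).
\end{proof}

\begin{lemma}\label{stable}
Let $0<\eta\le1$. After $K\le\min(n/2,\,2\eta n\sqrt w)$ updates, the new value of $w$ is $w+O(\eta w)$.
\end{lemma}
\begin{proof}
Mark the new quantities with primes. The total variation distance between $\nu$ and $\nu'$ is $O(K/n)$. By Lemma \ref{w},
\[
\int G^2d\nu'=\int G^2d\nu+O(\sqrt w\,K/n)=\int G^2d\nu+O(\eta w).
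\]
Also $\sup|G'-G|=O(K/n)=O(\eta\sqrt w)$. The triangle inequality in $L^2(\nu')$ gives $\int G'^2d\nu'=\int G^2d\nu'+O(\eta w)$. Finally, $1/n'-1/n=O(\eta/n)=O(\eta w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $\eta$ be a small constant multiple of $\varepsilon$. If $n<\eta^{-2}$, we recompute $t^*$ in $O(n\log n)$. Otherwise we estimate $w$ by sampling. With the range counting structure of \cite{Chazelle}, one draw of $Y=G(x,y)^2+1/n$, with $(x,y)$ chosen from $\nu$, costs $O(\log^2n)$.

For $g=1,\frac12,\frac14,\ldots$, let $\hat w$ be the mean of $\lceil C\eta^{-2}g^{-1/2}\log n\rceil$ fresh draws, where $C$ is a large constant. Stop as soon as $\hat w\ge g$. Output $\hat t=36\hat w-37/n$, keep this output for the next $\lfloor\eta n\sqrt g\rfloor$ updates, and then start again.

Since $Y\ge1/n$, we always stop with $g>1/(2n)$. The draws cost $O(\eta^{-2}g^{-1/2}\log^3n)$ in total and serve at least $\eta n\sqrt g$ outputs. The amortized time is therefore $O(\eta^{-3}\log^3n)$.

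We have $EY=w$ and $0\le Y=O(\sqrt w)$. For $g\ge w/4$ this gives $Y=O(\sqrt g)$ and $\operatorname{Var}Y=O(g^{3/2})$. By Bernstein's inequality, with probability at least $1-n^{-3}$ we have $|\hat w-w|\le\eta g$ for all such $g$. On that event we stop no later than the first $g\le w/2$, which exceeds $w/4$. When we stop, $g\le w+\eta g$, so $g\le2w$ and $|\hat w-w|\le2\eta w$. By Lemmas \ref{w} and \ref{stable}, as long as the output is kept we have $|\hat t-t^*|=O(\eta w)$ and $w=O(|t^*|+1/n)$. The theorem follows.
\end{proof}

\section{The cost of exact updates}
The first assertion of Theorem \ref{dich} follows from maintaining $\inv$ by quadrant counts. For the rest, we first find a local configuration that distinguishes $S$ from the polynomials in $n$ and $\inv$. We then use it to encode a matrix.

\subsection{Flat kernels}
An \emph{$x$-swap} exchanges the $x$-coordinates of two points that are adjacent in the $x$-order. A \emph{$y$-swap} is defined likewise.

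\begin{definition}
A function $h$ of $k$-point patterns is \textbf{flat} if
\begin{equation}\label{flat}
h(C)-h(C^x)-h(C^y)+h(C^{xy})=0
\end{equation}
whenever $o,p,q$ are distinct points of $C$, with $o,p$ adjacent in $x$ and $o,q$ adjacent in $y$. The superscripts denote the $x$-swap of $o,p$ and the $y$-swap of $o,q$.
\end{definition}

Let $e_j(C)$ be the number of sets of $j$ pairwise disjoint inversions in $C$, with $e_0=1$.

\begin{lemma}\label{rigid}
Every flat $h$ is a linear combination of $e_0,\ldots,e_{\lfloor k/2\rfloor}$.
\end{lemma}
\begin{proof}
We use induction on $k$, the cases $k\le1$ being trivial. Let $o,p$ be adjacent in $x$. They form an inversion in exactly one of $C$ and its $x$-swap. Let $J_x$ be the value of $h$ on that one minus its value on the other. Define $J_y$ similarly for points adjacent in $y$.

By (\ref{flat}), $J_x$ is unchanged by a $y$-swap of $o$ or $p$ with a third point. Use such swaps to move $o,p$ to the top two places. They are now adjacent in both orders, and their $x$-swap and $y$-swap give the same set, so $J_x=J_y$. By (\ref{flat}) again, we can move them to the two rightmost places without changing $J_y$. Hence the original $J_x$ equals $h'(C\setminus\{o,p\})$, where
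\[
h'(D)=h(D\oplus21)-h(D\oplus12)
\]
and $\oplus$ places the pair above and to the right of $D$.

The function $h'$ is flat, so by induction $h'=\sum_{j\le k/2-1}c_je_j$. An $x$-swap of $o,p$ changes the status of no other pair. Therefore $J_x$ for the function $e_{j+1}$ equals $e_j(C\setminus\{o,p\})$. It follows that $h-\sum c_je_{j+1}$ is invariant under all $x$-swaps. These connect all patterns, so it is constant.
\end{proof}

The product $n^{k-2j}\inv^j$ counts sequences of $k-2j$ points and $j$ inversions. Grouping them by the set of points used shows that it is a pattern statistic of order at most $k$, with kernel $(k-2j)!\,j!\,e_j$ on $k$-point sets. So if the kernel of $S$ on $k$-point sets is flat, subtracting a polynomial in $n$ and $\inv$ lowers the order. If $S$ is not such a polynomial, repeating this step ends with a statistic whose kernel of top order is not flat. The running values of the subtracted polynomial cost $O(n\log^2n)=O(n^c)$. We may therefore assume that $S$ has order $k\ge3$ and that (\ref{flat}) fails for some $k$-point set $C$ and some $o,p,q\in C$.

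\subsection{The reductions}
Cut both axes of $[0,1]^2$ into intervals of length $2^{-k}$. Assign intervals to the points of $C$ in their $x$-order, all distinct except that $o,p$ share an interval $I$. Do the same for $y$, with $o,q$ sharing $J$. Each point now has its own square. If the points move within their squares, the pattern depends only on $\alpha=1\{x(p)<x(o)\}$ and $\beta=1\{y(q)<y(o)\}$. Hence
\begin{equation}\label{kappa}
h=c_0+c_1\alpha+c_2\beta+\kappa\alpha\beta,\qquad\kappa\ne0.
\end{equation}
Cut $I$ and $J$ into $N$ equal parts $I_i$ and $J_j$. This divides the squares of $o$, $p$ and $q$ into cells $O_{ij}$, $P_i$ and $Q_j$.

For each $d\in C$ take two finite sets $X_d^0,X_d^1$ in its square. For $d\ne o,p,q$ these are a single point and the empty set. For index sets $U,V$ and points $p_i,p_i'\in P_i$ and $q_j,q_j'\in Q_j$, take
\[
X_p^0=\{p_i\}_{i\in U},\quad X_p^1=\{p_i'\}_{i\in U},\quad
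X_q^0=\{q_j\}_{j\in V},\quad X_q^1=\{q_j'\}_{j\in V}.
\]
For $(x,y)\in O_{ij}$ with $i\in U$ and $j\in V$, put
\[
\phi(x,y)=\big(1\{x(p_i)<x\}-1\{x(p_i')<x\}\big)\big(1\{y(q_j)<y\}-1\{y(q_j')<y\}\big),
\]
and put $\phi=0$ elsewhere. For any further set $W$ of points, with no ties anywhere,
\begin{equation}\label{gamma}
\Gamma:=\sum_{b\in\{0,1\}^C}(-1)^{|b|}S\Big(W\cup\bigcup_{d\in C}X_d^{b_d}\Big)
=\kappa\Big(\sum_{z\in X_o^0}\phi(z)-\sum_{z\in X_o^1}\phi(z)\Big).
\end{equation}
Indeed, the subsets that miss some $X_d^{b_d}$ cancel in the alternating sum. Since $S$ has order $k$, those remaining have exactly one point from each set, and (\ref{kappa}) applies to them. Its first three terms cancel because $|X_p^0|=|X_p^1|$ and $|X_q^0|=|X_q^1|$. In the last term, $p_i$ and $p_i'$ cancel unless $x\in I_i$, and similarly for $q_j$ and $q_j'$.

We run one copy of the algorithm for each $b$. It first receives $X_d^{b_d}$ for $d\ne p,q$. In the first half of a \emph{round} it receives $X_p^{b_p}$ and $X_q^{b_q}$, and we read off $\Gamma$. In the second half it receives $X_p^{1-b_p}$ and $X_q^{1-b_q}$. The points of the round are then common to all copies and join $W$. No deletions are needed.

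\begin{proof}[Proof of Theorem \ref{dich}(a)]
Let the non-isolated vertices be $1,\ldots,N$. Let $X_o^1$ be empty, and let $X_o^0$ have one point in the central ninth of $O_{ij}$ for every ordered pair of adjacent vertices. Run one round for each vertex, with $U=V$ its set of neighbors. Choose new points $p_i,q_j$ over the first thirds of $I_i,J_j$, and $p_i',q_j'$ over the last thirds. By (\ref{gamma}), $\Gamma/\kappa$ is twice the number of triangles through the vertex.

Each copy receives at most $10m+k$ points, whose coordinates can be chosen distinct with $O(\log m)$ bits. The sequences do not depend on the outputs, so they can be supplied in advance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}(b)]
Pad $N$ to a power of two. Uniform coordinates are simulated by drawing their binary digits when they are first read. Choose the $k-3$ single points uniformly in their squares, and present them first to the copies that receive them. Follow these by independent uniform points of $[0,1]^2$: an opening segment of $N^2$ points, and then $N$ rounds, each with two halves of $2N$ points. We modify this common stream in two ways.
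\begin{enumerate}
\item If $M_{ij}=1$ and the opening segment meets $O_{ij}$, let $o_{ij}$ be its first point there. Copies with $b_o=1$ receive instead a fresh uniform point $o_{ij}'$ of that cell. The $o_{ij}$ form $X_o^0$ and the $o_{ij}'$ form $X_o^1$.
\item In the round for $(u,v)$, let $U$ consist of the $i$ with $u_i=1$ for which both halves meet $P_i$. Let $p_i,p_i'$ be the first points of $P_i$ in the two halves. Copies with $b_p=1$ receive them with their arrival times exchanged. Do the same for $V$ and the $Q_j$, using $v$ and $b_q$.
\end{enumerate}
All other points belong to $W$.

Given which cells the points fall in, they are independent and uniform within those cells. Both modifications preserve this conditional law. Each copy thus sees a uniform stream, conditioned only on at most $k-3$ initial points lying in prescribed squares. That event has probability at least $4^{-k^2}$, so each copy takes $O(N^{2c})$ expected time.

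If $u^\top Mv=0$, then $\Gamma=0$ by (\ref{gamma}). Otherwise fix $i,j$ with $u_iM_{ij}v_j=1$. The cell $O_{ij}$ has area $4^{-k}/N^2$, and $P_i,Q_j$ have area $4^{-k}/N$. So with probability bounded away from zero, $o_{ij}$ exists, $i\in U$ and $j\in V$. Condition on any assignment of points to cells for which this holds. With probability $1/144$,
\[
x(p_i)<x(o_{ij})<x(p_i')<x(o_{ij}')\quad\text{and}\quad y(q_j)<y(o_{ij})<y(q_j'),
\]
and then $\gamma:=\phi(o_{ij})-\phi(o_{ij}')=1$. Exchanging $p_i$ with $p_i'$ negates the terms of (\ref{gamma}) with first index $i$. Exchanging $q_j$ with $q_j'$ negates those with second index $j$. The four resulting values of $\Gamma$ have the same conditional law, and their alternating sum is $4\kappa\gamma$. Hence $\Gamma\ne0$ with conditional probability at least $1/576$.

Run $O(\log N)$ independent repetitions in parallel, and answer yes when any of them has $\Gamma\ne0$. All $N$ answers are correct with probability at least $5/6$. Stopping at a large multiple of the expected time adds at most $1/6$ to the error probability.
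\end{proof}

We finally check the examples. The patterns $2134$ and $1324$ have one inversion each and different values of $t^*$. The patterns $2143$ and $2314$ have two inversions each and different values of Spearman's $\rho$. So neither statistic is a function of $n$ and $\inv$.

More generally, the proofs of (a) and (b) apply to every rank U-statistic whose kernel is not flat. For independent observations from a continuous law, $Ee_j$ is a constant times the $j$th power of the probability of an inversion. That probability is $1/2$ both under independence and for the uniform law on a disc. By Lemma \ref{rigid}, a flat kernel has the same mean in the two cases. So (a) and (b) hold for every rank U-statistic that is consistent, in the sense that its mean separates dependent densities from independence.

\section{Conclusion}
The Bergsma Dassios statistic can be updated exactly in $O(\sqrt n)$, with or without ties. Without ties it can be updated to testing accuracy in polylogarithmic time. Unless triangles can be counted in almost linear time, the only pattern statistics with polylogarithmic exact updates are the polynomials in $n$ and $\inv$.

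Theorem \ref{dich} is not an unconditional lower bound, and we do not claim that the exponent $1/2$ is optimal. It remains to determine whether every faster update for Spearman's $\rho$ gives an equally fast one for $t^*$, and whether Theorem \ref{approx} extends to data with ties.

\end{document}
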